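# The cost of design transformation in estimating a sharp change point

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a random design regression model, Park and Kim (2006) locate a sharp change point after replacing the design points by their ranks. This paper determines how well any estimator of that kind can perform. The errors are normal, the regression function is an $s$-smooth function plus a one-sided power singularity of known order $\alpha\in(0,s)$, and the logarithm of the unknown design density lies in a Hölder ball of order $\beta\ge0$. For $\alpha<1+\beta$ we find the exact minimax rate of rank estimators, which is governed by the reduced smoothness $\min\{s,\beta+\min(\alpha,1)\}$. For $\alpha>1+\beta$ no rank estimator is uniformly consistent. For $\beta>0$ and $\alpha\le1/2$ we also find the exact minimax constant. The transformation then costs nothing if $\alpha<1/2$, while at $\alpha=1/2$ it changes the constant from $(2s+1)/(2s-1)$ to the larger of this number and $1+1/\beta$. For $\beta=0$ and $\alpha<1$, rank estimators can remove the logarithmic factor from the rate of Park and Kim, and can gain nothing more. An example shows that their design assumption, a Lipschitz quantile function, does not by itself ensure consistency for any $\alpha>0$.

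*Keywords:* Asymptotic efficiency; Concomitants; Design transformation; Minimax lower bound; Random design; Rate of convergence; Sharp change point problem.

## 1. Introduction

Consider the regression model
$$Y_i=g(X_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$
in which the $X_i$ are a sample from an unknown density $p$ on $[0,1]$ with distribution function $F$. The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the design. The function $g$ is smooth except at one point $\tau$, where it has a singularity of order $\alpha>0$.

The design transformation of Hall, Park and Turlach (1998) moves the order statistic $X_{(i)}$ to $i/n$, so that methods for equispaced data can be applied. Park and Kim (2006) combined it with the wavelet method of Wang (1995), and stated that $\tau$ is then estimated at the rate $n^{-1/(1+2\alpha)}$ of Raimondo (1998), up to a logarithmic factor. This paper asks how far that result can be improved when the wavelet step is replaced by an arbitrary procedure.

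There is room for improvement when the design plays no role. Neumann (1997), Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger et al. (2008) showed, in deconvolution and white noise models, that smoothness away from $\tau$ gives faster rates if $\alpha>1/2$. For kinks ($\alpha=1$) in a random design, Wishart and Kulik (2010) reached such a rate after a design transformation, assuming a design density with at least three derivatives. In function estimation, it is known that treating an irregular design as equispaced can be suboptimal (Cai and Brown (1998)). We know of no earlier lower bound that measures the effect of the transformation on change point estimation.

Section 2 gives the counterexample and the minimax rates. Section 3 constructs the estimators and gives the exact constants for $\alpha\le1/2$ and Hölder continuous design densities. Some special cases are tabulated in Section 4, and Section 5 contains concluding remarks. All proofs are in Section 6.

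## 2. Sharp change point detection from ranks

The problem is formulated in Section 2.1. Section 2.2 explains why the design must be restricted, and Section 2.3 states the rates.

### 2.1. Sharp change point problem

Write $x_+^a=x^a1(x>0)$ and $a\wedge b=\min(a,b)$. For $r=k+a$, with $k\ge0$ an integer and $0<a\le1$, let
$$\|f\|_r=\max_{l\le k}\sup_x|f^{(l)}(x)|+\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^a},$$
and let $\|f\|_0$ be the supremum norm. Fix $0<\alpha<s<\infty$, $\beta\ge0$, $L,B>0$ and $0<\Delta_0\le\Delta_1$. We use two classes.

(a) $\mathcal G$ consists of the functions
$$g(x)=f(x)+\Delta(x-\tau)_+^\alpha,\qquad \|f\|_s\le L,\quad \Delta_0\le|\Delta|\le\Delta_1,\quad \tfrac14\le\tau\le\tfrac34.\tag{2}$$

(b) $\mathcal P$ consists of the densities with $\|\log p\|_\beta\le B$.

Let $Y_{[i]}$ be the response belonging to $X_{(i)}$. As in Park and Kim (2006), let $\hat F$ be the piecewise linear function through $(0,0)$, the points $(X_{(i)},i/n)$ for $i<n$, and $(1,1)$. A *rank estimator* is an estimator of the form
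$$\hat\tau=\hat F^{-1}(\hat\theta),\qquad \hat\theta=\hat\theta(Y_{[1]},\dots,Y_{[n]})\in[0,1].$$
Estimators may be randomized, and may depend on $\sigma$ and on the constants defining the two classes. Put
$$R_n^{\rm rank}=\inf_{\hat\tau}\ \sup_{g\in\mathcal G,\,p\in\mathcal P}\{E(\hat\tau-\tau)^2\}^{1/2},$$
where the infimum is over rank estimators. Define $R_n^{\rm all}$ in the same way with the infimum over all estimators.

### 2.2. Discussion of Park and Kim's estimator

The estimator of Park and Kim is a rank estimator, in which $\hat\theta$ maximizes the modulus of a wavelet transform at one scale. Their Theorem 1 asserts that, for $\eta>1$ and a suitable scale,
$$|\hat\tau-\tau|=O_p\big((n^{-1}(\log n)^\eta)^{1/(1+2\alpha)}\big)\tag{3}$$
whenever $F^{-1}$ is Lipschitz and $g$ belongs to their class $\mathcal G_\alpha$. That class contains every function (2) with $f$ infinitely differentiable. (For integer $\alpha$, its differentiability condition must be read as holding away from $\tau$.)

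**Proposition 1** *Let $\alpha>0$. For $\tau\in[1/4,3/4]$ consider the model with*
$$g(x)=F(x)=\frac{x+(x-\tau)_+^\alpha}{1+(1-\tau)^\alpha}.$$
*Then $F^{-1}$ is Lipschitz with constant 2, and any sequence of rank estimators is consistent for at most one value of $\tau$.*

Thus (3) needs a further assumption for every $\alpha>0$, and no other choice of $\hat\theta$ removes that need. The proof of (3) applies Wang's argument to $g\circ F^{-1}$, which in this example has no change point. The class $\mathcal P$ supplies the further assumption.

### 2.3. Minimax rates under design transformation

For $r\ge\alpha$, define
$$\rho_n(r)=\begin{cases}n^{-1/(1+2\alpha)}&\text{if }\alpha<1/2\text{ or }r=\alpha,\\ (n\log n)^{-1/2}&\text{if }\alpha=1/2<r,\\ n^{-(r-\alpha+1)/(2r+1)}&\text{if }1/2<\alpha<r.\end{cases}$$
Also put
$$\gamma=\min\{s,\ \beta+(\alpha\wedge1)\}.$$
Then $\gamma\ge\alpha$ exactly when $\alpha\le1+\beta$.

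**Theorem 2** *For the classes of Section 2.1, $R_n^{\rm all}\asymp\rho_n(s)$. For rank estimators the following hold.*

*(a) If $\alpha<1+\beta$, then $R_n^{\rm rank}\asymp\rho_n(\gamma)$.*

*(b) If $\alpha>1+\beta$, then $\liminf_nR_n^{\rm rank}>0$.*

*(c) If $\alpha=1+\beta$, the conclusion of (a) holds for all sufficiently small $B$, and the conclusion of (b) holds for all sufficiently large $B$.*

The statement about $R_n^{\rm all}$ is a benchmark. It is the random design counterpart of the white noise results cited in Section 1. Parts (a)–(c) are the new content.

**Remark 1** For $\beta=0$ and $\alpha<1$, the theorem gives $R_n^{\rm rank}\asymp n^{-1/(1+2\alpha)}$, however large $s$ is. So on $\mathcal G\times\mathcal P$ the logarithm in (3) can be removed, but no rank estimator improves the exponent. For $1/2<\alpha<1$, unrestricted estimators do improve it.

**Remark 2** The two restrictions in $\gamma$ have different sources. The unknown map $F^{-1}$ deforms the singular term, which limits the usable smoothness to $\alpha+\beta$. It also passes its own roughness to $f\circ F^{-1}$ when $f$ has a nonzero slope, which gives the limit $1+\beta$.

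## 3. Efficiency of the design transformation

We treat both kinds of estimator at once. In each of the following settings, a point $\theta$ is estimated from the pairs $(u_i,Y_{[i]})$.

| Setting | $u_i$ | density $\pi$ | target $\theta$ | smoothness $r$ | amplitude $A$ | $\hat\tau$ |
|---|---|---|---|---|---|---|
| (I) unrestricted | $X_{(i)}$ | $p$ | $\tau$ | $s$ | $\Delta$ | $\hat\theta$ |
| (II) rank | $i/n$ | $1$ | $\hat F(\tau)$ | $\gamma$ | $\Delta p(\tau)^{-\alpha}$ | $\hat F^{-1}(\hat\theta)$ |

Undefined statistics are set to zero, and final estimates are projected onto $[0,1]$.

### 3.1. Preliminary estimator

Put $h_n=n^{-1/(1+2\alpha)}$ and $N=\lfloor\alpha\rfloor$. For $t\in[2h,1-2h]$, fit a polynomial $\hat q$ of degree $N$ by least squares to the data with $u_i\in[t-2h,t-h]$. Let $\hat\Delta_h(t)$ be the average of $Y_{[i]}-\hat q(u_i)$ over $u_i\in[t+h,t+2h]$. This plays the role of a wavelet coefficient.

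We follow its maxima from coarse to fine scales, in the spirit of Mallat and Hwang (1992). Fix a large $\Lambda$ and a small $h_0$. At stage $j\ge0$, take $h=2^{-j}h_0$ and let $t_j$ maximize $|\hat\Delta_h(t)|$ over $t\in h\mathbb Z\cap[2h,1-2h]$. For $j\ge1$, restrict the search to $|t-t_{j-1}|\le(2\Lambda+1)h$. Let $\tilde\theta$ be the last $t_j$ with $h\ge h_n$.

**Proposition 3** *In setting (II), assume that $\alpha<1+\beta$, or that $\alpha=1+\beta$ and $B$ is sufficiently small. In either setting, there are $\Lambda,h_0,C,c>0$ such that, for every $k$,*
$$P(|\tilde\theta-\theta|>xh_n)\le Ce^{-cx}+O(n^{-k})$$
*uniformly in $x>0$ and $(g,p)\in\mathcal G\times\mathcal P$.*

This estimator attains the rates of Theorem 2 when $\alpha<1/2$ or $r=\alpha$.

### 3.2. Refinement and exact constants

Suppose that $r>\alpha$. We use the device of splitting normal observations into independent copies (see Nemirovski (2000)). Fix $\kappa\in(0,1)$ and generate independent $Z_i\sim N(0,\sigma^2)$. Given the design, the variables
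$$Y_{[i]}+\{(1-\kappa)/\kappa\}^{1/2}Z_i\quad\text{and}\quad Y_{[i]}-\{\kappa/(1-\kappa)\}^{1/2}Z_i$$
are independent and have the same mean as $Y_{[i]}$. The first is the *main copy* and has variance $\sigma^2/\kappa$. The second is split again into a fixed number of auxiliary copies. One of these gives $\tilde\theta$, and every later step uses a fresh copy.

Put $w=n^{-1/(2r+1)}$. The *local fit* at $t$ with gap $b$ is the least squares regression, over $b\le|v_i|\le w$ with $v_i=u_i-t$, on the functions
$$v^k\quad(0\le k<r),\qquad v_+^{\alpha+k}\quad(-1\le k<r-\alpha).$$
Denote the coefficients by $\hat a_k$ and $\hat A_k$, respectively. The Newton step is
$$t\longmapsto t-\hat A_{-1}/(\alpha\hat A_0).\tag{4}$$

For $\alpha>1/2$, we start at $\tilde\theta$ and apply (4) a fixed number of times with $b=w/2$. For $\alpha=1/2$, we apply it once. In that case $\hat A_0$ comes from an auxiliary copy with $b=w/2$, and $\hat A_{-1}$ comes from the main copy with $b=n^{-1/2}(\log n)^4$. The refinement for $\alpha<1/2$ is given in Section 6.6.

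For $\alpha<1/2$, let $c_\alpha=\int_{\mathbb R}\{(x-1)_+^\alpha-x_+^\alpha\}^2dx$. Let $\mathcal E_\alpha(K)$ be the experiment of observing
$$dZ(x)=c_\alpha^{-1/2}\{(x-v)_+^\alpha-x_+^\alpha\}\,dx+dW(x),\qquad x\in\mathbb R,$$
where $W$ is a Wiener process and $|v|\le K$. This is the limit experiment of parametric cusp estimation (Ibragimov and Has'minskii (1981), Dachian et al. (2018)). Let $\mathcal E_{1/2}(K)$ be the experiment $Z\sim N(v,1)$, $|v|\le K$.

Denote the minimax quadratic risk for $v$ by $V_\alpha(K)$, and put $V_\alpha=\sup_KV_\alpha(K)$. It is classical that $V_{1/2}=1$. Finally, let
$$\varphi_n=\begin{cases}\{c_\alpha\,p(\tau)\Delta^2n/\sigma^2\}^{-1/(1+2\alpha)}&\text{if }\alpha<1/2,\\ \{p(\tau)\Delta^2n\log n/(8\sigma^2)\}^{-1/2}&\text{if }\alpha=1/2.\end{cases}$$
Let $M_n^{\rm all}$ and $M_n^{\rm rank}$ be the values of $\inf_{\hat\tau}\sup_{\mathcal G\times\mathcal P}\varphi_n^{-2}E(\hat\tau-\tau)^2$ for the two kinds of estimator.

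**Theorem 4** *Assume that $\beta>0$.*

*(a) If $\alpha<1/2$, then $0<V_\alpha<\infty$, and both $M_n^{\rm all}$ and $M_n^{\rm rank}$ converge to $V_\alpha$.*

*(b) If $\alpha=1/2$, then*
$$M_n^{\rm all}\to\frac{2s+1}{2s-1},\qquad M_n^{\rm rank}\to\frac{2\gamma+1}{2\gamma-1}=\max\Big\{\frac{2s+1}{2s-1},\ 1+\frac1\beta\Big\}.$$

## 4. Examples

Table 1 evaluates Theorem 2 for $s=3$. The entry "none" means that no rank estimator is uniformly consistent.

**Table 1** Minimax rates for $s=3$

| $\alpha$ | unrestricted | rank, $\beta=2$ | rank, $\beta=1$ | rank, $\beta=0$ |
|---|---|---|---|---|
| $1/4$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $1/2$ | $(n\log n)^{-1/2}$ | $(n\log n)^{-1/2}$ | $(n\log n)^{-1/2}$ | $n^{-1/2}$ |
| $3/4$ | $n^{-13/28}$ | $n^{-6/13}$ | $n^{-4/9}$ | $n^{-2/5}$ |
| $1$ | $n^{-3/7}$ | $n^{-3/7}$ | $n^{-2/5}$ | $n^{-1/3}$ (small $B$), none (large $B$) |
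| $3/2$ | $n^{-5/14}$ | $n^{-5/14}$ | $n^{-3/10}$ | none |

In the second row, Theorem 4 gives the asymptotic efficiency $\lim M_n^{\rm all}/M_n^{\rm rank}$. It is $14/15$ for $\beta=2$ and $7/10$ for $\beta=1$. For kinks and general $s$, rank estimators attain the rate $n^{-s/(2s+1)}$ of Wishart and Kulik (2010) over $\mathcal G\times\mathcal P$ if and only if $\beta\ge s-1$.

## 5. Concluding remarks

For a Hölder continuous design density ($\beta>0$) and $s>\beta+(\alpha\wedge1)$, the cost of the design transformation passes through four regimes. There is no asymptotic loss for $\alpha<1/2$, and a constant factor is lost at $\alpha=1/2$. A power of $n$ is lost for $1/2<\alpha<1+\beta$, and uniform consistency is lost for $\alpha>1+\beta$.

We have not treated jumps ($\alpha=0$) or adaptation to unknown $\alpha$, $s$ and $\beta$. The case $\alpha=1+\beta$ with intermediate $B$ remains open.

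## 6. Proofs

The letters $C,c$ denote positive constants that may change from line to line. Bounds are for large $n$ and, apart from Section 6.1, are uniform over $\mathcal G\times\mathcal P$. Put $\ell=\log n$. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. Since the estimators are bounded, such events do not affect our risk bounds.

### 6.1. Proof of Proposition 1

We have $F'\ge1/2$, which gives the Lipschitz property. Since $g(X_i)=F(X_i)$ is uniform, $(Y_{[i]})$ is a vector of uniform order statistics plus independent normal errors. Hence the law of $\hat\theta$ does not depend on $\tau$.

If $\hat\tau\to\tau$ in probability, the Glivenko–Cantelli theorem gives
$$\hat\theta=\hat F(\hat\tau)\to F(\tau)=\tau/\{1+(1-\tau)^\alpha\}$$
in probability. The limit is strictly increasing in $\tau$, so this can hold for at most one $\tau$. ∎

### 6.2. Properties of the design

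Write $Q=F^{-1}$, so that $\log Q'=-(\log p)\circ Q$. The chain rule gives $\|Q-\mathrm{id}\|_{1+\beta}\le CB$ for $p\in\mathcal P$, with one $C$ for all $B\le1$. Conversely, an increasing bijection $Q$ of $[0,1]$ comes from a member of $\mathcal P$ if $\|Q-\mathrm{id}\|_{1+\beta}$ is small enough.

Let $U_i=F(X_i)$ and $e(x)=\ell(x/n)^{1/2}+\ell^2/n$. Let $\Omega$ be the event that
$$\big|n^{-1}\#\{i:U_i\in J\}-|J|\big|\le e(|J|)\quad\text{for all intervals }J\subset[0,1].$$
Its complement is negligible, by Bernstein's inequality and a union bound over intervals with endpoints in $n^{-1}\mathbb Z$. All upper bounds are proved conditionally on a design in $\Omega$.

Put $H=F\circ\hat F^{-1}$. For $t<t'$, the interval $[H(t),H(t')]$ contains $n(t'-t)+O(1)$ of the $U_i$. On $\Omega$ its length $y$ therefore satisfies $|y-(t'-t)|\le Ce(y)$. This gives first $y\le2(t'-t)+C\ell^2/n$, and then
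$$|H(t')-H(t)-(t'-t)|\le Ce(|t'-t|).\tag{5}$$
Also $U_{(i)}=H(i/n)$ for $i<n$, and $U_{(n)}=H(1)+O(\ell^2/n)$. We record three properties that hold on $\Omega$.

**(D1)** By (5), $c\le\theta\le1-c$ and $|X_{(i)}-X_{(j)}|\le C\max(|u_i-u_j|,h_n)$. If $|u_i-\theta|\ge h_n/2$, then $c\le(X_{(i)}-\tau)/(u_i-\theta)\le C$. In setting (II), $X_{(i)}=Q(u_i)+O(\ell n^{-1/2})$.

**(D2)** Since $e(x)\le x/\ell+2\ell^3/n$, in setting (II) we have
$$|F(\hat\tau)-F(\tau)|\le(1+C/\ell)|\hat\theta-\theta|+C\ell^3/n.$$
The last term is of smaller order than all our rates. Thus rates pass from $\hat\theta$ to $\hat\tau$. If $\beta>0$ and $|\hat\theta-\theta|\le n^{-c}$, the left side equals $(1+o(1))p(\tau)|\hat\tau-\tau|$.

**(D3)** Let $G\ge0$ be a function on $[0,1]$ whose level sets $\{G>y\}$ are intervals. Integrating the counting error over $y$ and using the Cauchy–Schwarz inequality, we get
$$\Big|\sum_iG(u_i)-n\int G\pi\Big|\le C\ell\Big(n\sup G\int G\Big)^{1/2}+C\ell^2\sup G.\tag{6}$$
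In particular, an interval of length $h\ge h_n/\ell$ contains $\asymp nh$ points. Now take finitely many fixed, continuous, linearly independent functions on a finite union of compact intervals. Evaluate them at the points $(u_i-t)/h$ in that set, where $h\ge h_n$ and the corresponding window lies in $[0,1]$. A Riemann sum approximation shows that their Gram matrix has eigenvalues of order $nh$.

### 6.3. Proof of Proposition 3

Let $h_n\le h\le h_0$. By (D3), $\hat\Delta_h(t)$ is a linear statistic with $O(nh)$ weights of size $O(1/(nh))$. It annihilates polynomials of degree $N$, and its variance is at most $C/(nh)$. Write its mean as $I_1+I_2$, the contributions of $f$ and of the singular term in (2).

If $|t-\theta|\le h/2$, then by (D1) the singular term vanishes on the left window. On the right window it has constant sign and modulus at least $ch^\alpha$. Thus $|I_2|\ge2c_0h^\alpha$ for some $c_0>0$.

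We claim that $\Lambda$ and $h_0$ can be chosen so that
$$|I_1|\le c_0h^\alpha/3\ \text{ for all }t,\qquad |I_2|\le c_0h^\alpha/3\ \text{ if }|t-\theta|\ge\Lambda h.\tag{7}$$
In setting (I), Taylor's theorem bounds the two terms by
$$Ch^{s\wedge(N+1)}\quad\text{and}\quad Ch^{N+1}(\Lambda h)^{\alpha-N-1},\tag{8}$$
respectively. In setting (II) with $N=0$, the same bounds follow from (D1) by bounding the oscillation of each term over the window.

In setting (II) with $\alpha\ge1$, we have $Q=T+O(Bh^{1+\beta})$ on $[t-2h,t+2h]$, where $T$ is a polynomial of bounded degree with bounded coefficients. Extend $f$ to the line with comparable norm. Both terms of $g$ are locally Lipschitz, so replacing $X_{(i)}$ by $T(u_i)$ changes $I_1$ and $I_2$ by at most
$$C(Bh^{1+\beta}+\ell n^{-1/2}).\tag{9}$$
If $|t-\theta|\ge\Lambda h$ with $\Lambda$ large, (D1) gives $|T-\tau|\ge c\Lambda h$ on the window. Taylor's theorem for $f\circ T$ and $(T-\tau)_+^\alpha$ then gives (8) again.

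Now $\ell n^{-1/2}=o(h_n^\alpha)$, and $c_0$ and the constants in (8) and (9) can be taken the same for all $B\le1$. So (7) follows on choosing $\Lambda$ large, $h_0$ small and, in setting (II) with $\alpha=1+\beta$, $B$ small.

Say that stage $j$ *fails* if $\hat\Delta_h(t)$ differs from its mean by more than $c_0h^\alpha/3$ at some grid point within $(4\Lambda+1)h$ of $\theta$. For $j=0$, use all grid points. The number of points involved is bounded, so the probability of failure is at most
$$C\exp(-cnh^{2\alpha+1})\le C\exp(-ch/h_n).$$

Suppose that $j=0$ or $|t_{j-1}-\theta|\le2\Lambda h$. Then the candidates at stage $j$ are among the points just listed, and one of them is within $h/2$ of $\theta$. If the stage does not fail, (7) forces $|t_j-\theta|\le\Lambda h$.

Thus $|\tilde\theta-\theta|\le2\Lambda h_n$ if no stage fails. If the first failure occurs at scale $h$, then $|\tilde\theta-\theta|\le Ch$, because the later moves decrease geometrically. Summing the failure probabilities over the dyadic scales $h\ge xh_n/C$ completes the proof. ∎

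### 6.4. Proof of Theorem 2: lower bounds

In the lower bounds we shift the $X_i$ and $U_i$ by $-1/2$, so that $F$ and $Q$ map $[-1/2,1/2]$ onto itself. Let $\chi$ be a smooth function, equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. Put $\chi_w(x)=\chi(x/w)$ and $d_\delta(x)=(x-\delta)_+^\alpha-x_+^\alpha$.

**Lemma 5** *Let $r=s$, or let $r=\gamma\ge\alpha$. There is $c_1\in(0,1/8]$ such that, for $w\le1/8$ and $|\delta|\le c_1w^{r-\alpha+1}$, there are pairs $(g_\delta,p_\delta)\in\mathcal G\times\mathcal P$ with the following properties.*

*(i) The amplitude is $\Delta_0$, and the change point satisfies $F_\delta(\tau_\delta)=\delta$.*

*(ii) $\|p_\delta-1\|_0\le C|\delta|/w$, and $p_\delta\equiv1$ if $r=s$.*

*(iii) With $\xi_\delta=g_\delta\circ Q_\delta$, the difference $\xi_\delta-\xi_0$ equals $\Delta_0d_\delta$ for $|x|\le w/2$, vanishes for $|x|\ge w$, and is $O(|\delta|w^{\alpha-1})$ in between.*

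*Proof.* Suppose that a smooth function $\Psi$ vanishes for $x\le w/2$ and satisfies
$$|\Psi^{(k)}(x)|\le C_k|\delta|x^{\alpha-1-k},\qquad x\ge w/2,\ k\ge0.\tag{10}$$
Then
$$\|\Psi\|_r\le C|\delta|w^{\alpha-1-r}\le Cc_1.\tag{11}$$
To bound the Hölder quotient at $w/2\le x<y$, use the next derivative if $y\le2x$, and bound the two values separately otherwise. There are now three cases.

*Case $r=s$.* We use the usual local shift of the singularity (cf. Goldenshluger, Tsybakov and Zeevi (2006)). Take $p_\delta\equiv1$, $\tau_\delta=\delta$ and $g_\delta=\Delta_0(x_+^\alpha+d_\delta\chi_w)$. The smooth part is $-\Delta_0d_\delta(1-\chi_w)$, which satisfies (10). Hence $g_\delta\in\mathcal G$ for small $c_1$.

*Case $r=\alpha+\beta<s$, $\alpha\le1$.* Take $g_\delta=\Delta_0x_+^\alpha$, $\tau_\delta=0$ and $Q_\delta=\mathrm{id}-\delta\chi_w$. Then $Q_\delta(\delta)=0$ and $\|Q_\delta-\mathrm{id}\|_{1+\beta}\le C|\delta|w^{-1-\beta}\le Cc_1$. Properties (ii) and (iii) are immediate.

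*Case $r=1+\beta<s$, $\alpha>1$.* Take $\tau_\delta=\delta$ and
$$g_\delta(x)=Lx/2+\Delta_0(x-\delta)_+^\alpha-\Delta_0d_\delta(x)\{1-\chi_{1/4}(x)\}.\tag{12}$$
The last term and each of its derivatives are $O(|\delta|)$. So for small $\delta$ we have $g_\delta\in\mathcal G$ and $g_\delta'\ge L/4$. The values of $g_\delta$ at the endpoints do not depend on $\delta$.

The function $\Psi=\Delta_0d_\delta(\chi_{1/4}-\chi_w)$ satisfies (10) and is supported in $[w/2,1/4]$. There $|\Psi(x)|\le Cc_1x$ and $|\Psi'(x)|\le Cc_1$. For small $c_1$, therefore,
$$Q_\delta=g_\delta^{-1}\circ(g_\delta-\Psi)$$
is an increasing bijection which fixes $\delta$. Moreover $\xi_\delta=Lx/2+\Delta_0(x_+^\alpha+d_\delta\chi_w)$, which gives (iii).

It remains to bound
$$Q_\delta(x)-x=-\Psi(x)\int_0^1(g_\delta^{-1})'\big(g_\delta(x)-a\Psi(x)\big)\,da.$$
For $x$ in the support of $\Psi$, the argument in the integral lies in $g_\delta([x/2,3x/2])$. On $[x/2,3x/2]$ we have $|g_\delta^{(k)}|\le C_kx^{1-k}$ for $k\ge1$, because $\alpha>1$. The same bounds hold for $g_\delta^{-1}$ on the image of this interval, and for $g_\delta-a\Psi$ at $x$. By the chain rule, the $k$th derivative of the integral is $O(x^{-k})$.

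Leibniz's rule now shows that $Q_\delta-\mathrm{id}$ satisfies (10). This gives (ii), and (11) gives $p_\delta\in\mathcal P$. ∎

*Reduction to a uniform design.* Consider observing the pairs $(U_i,Y_i)$, where $Y_i=\xi_\delta(U_i)+\varepsilon_i$. For the family with $r=s$, any estimator $\hat\delta=\hat\tau$ is a statistic of these data.

For a rank estimator, take $\hat\delta=U_{(k)}$ with $k=\max(1,\lceil n\hat\theta\rceil)$, where $\hat\theta\in[0,1]$ is as in Section 2.1. This is also a statistic of these data, since the $U_i$ and $X_i$ have the same ranks. By (5), on $\Omega$,
$$|\hat\delta-F_\delta(\tau_\delta)|\le\|p_\delta\|_0\,|\hat\tau-\tau_\delta|+C\ell^2/n.\tag{13}$$
It therefore suffices to bound the risk of an arbitrary $\hat\delta$ from below.

*Rates.* Take $w=n^{-1/(2r+1)}$ and $\delta=c_1\rho_n(r)$. This is allowed, since $\rho_n(r)\le w^{r-\alpha+1}$ in every case. By (iii), the Kullback–Leibler divergence between the laws at $\delta$ and at $0$ is
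$$\frac n{2\sigma^2}\int(\xi_\delta-\xi_0)^2\le Cn\Big(\delta^{2\alpha+1}+\delta^2\int_\delta^wx^{2\alpha-2}dx\Big)\le C.$$
Any test between two laws with divergence at most $C$ has maximal error probability at least $e^{-C}/4$ (Tsybakov (2009), Theorem 2.2). Hence the root mean squared error is at least $c\rho_n(r)$ at one of the two points. This proves the lower bounds $\rho_n(s)$ and $\rho_n(\gamma)$.

*Inconsistency.* Let $\alpha\ge1+\beta$. The properties of (12) stated above also hold for $\alpha=1$. Now pair $g_\delta$ with the design $F_\delta=g_0^{-1}\circ g_\delta$.

The functions $g_\delta$ have bounded norms $\|\cdot\|_\alpha$ and derivatives at least $L/4$. Hence $\|\log p_\delta\|_{\alpha-1}\le B_2$ for all small $\delta$, where $B_2$ does not depend on $B$. If $\alpha=1+\beta$ and $B\ge B_2$, then $p_\delta\in\mathcal P$. If $\alpha>1+\beta$, then $p_\delta\to1$ uniformly as $\delta\to0$. The compact embedding of Hölder spaces gives $\|\log p_\delta\|_\beta\to0$, so again $p_\delta\in\mathcal P$ for small $\delta$.

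Fix such a $\delta\ne0$. Since $g_\delta\circ Q_\delta=g_0$, the pairs $(U_i,Y_i)$ have the same law at $\delta$ as at $0$. But $F_\delta(\tau_\delta)=g_0^{-1}(L\delta/2)\ne0=F_0(\tau_0)$. By (13), $\liminf R_n^{\rm rank}>0$. ∎

### 6.5. Proof of Theorem 2: upper bounds

Proposition 3 and (D2) settle the cases $\alpha<1/2$ and $r=\alpha$. From now on let $r>\alpha$. We keep $\alpha<1/2$ in the calculation for use in Section 6.6. Note that $w^r=(nw)^{-1/2}$ and $h_n/w\le n^{-c}$.

*Local expansion.* Put $\mu_i=g(X_{(i)})$. Let $z_i=X_{(i)}-\tau$ in setting (I), and $z_i=U_{(i)}-F(\tau)$ in setting (II). Then
$$\mu_i=S_0(z_i)+S_1(z_i)+O(|z_i|^r),\qquad z_i=u_i-\theta+O\big(e(|u_i-\theta|)\big),\tag{14}$$
where
$$S_0(z)=\sum_{0\le k<r}a_kz^k,\qquad S_1(z)=\sum_{0\le k<r-\alpha}A_kz_+^{\alpha+k}$$
have bounded coefficients and $A_0=A$.

In setting (I) this is Taylor's theorem. In setting (II), $\|f\circ Q\|_r\le C$ because $r\le s\wedge(1+\beta)$. Also $Q(F(\tau)+z)-\tau=zq(z)$, where $q(z)=\int_0^1Q'(F(\tau)+az)\,da$. Here $q\ge c$, $\|q\|_\beta\le C$ and $q(0)=1/p(\tau)$. Since $r-\alpha\le\beta$, expanding $f\circ Q$ and $q^\alpha$ gives the first part of (14). The second part follows from (5).

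Condition on the copies used so far, and suppose that the current point $t$ has error $\delta=t-\theta$ with $|\delta|\le\ell^2h_n$. By Proposition 3, this holds for $\tilde\theta$ outside a negligible event. Both choices of gap satisfy $b\ge\ell^4h_n$. For $b\le|v_i|\le w$ we obtain
$$\mu_i=S_0(v_i+\delta)+S_1(v_i)+\delta S_1'(v_i)+\omega_i,\qquad|\omega_i|\le C(\delta^2|v_i|^{\alpha-2}+w^r).\tag{15}$$
Indeed, replacing $z_i$ by $v_i+\delta$ in $S_0+S_1$ costs at most $C\ell n^{-1/2}|v_i|^{(\alpha\wedge1)-1/2}$. This is $O(w^r)$ if $\alpha\ge1/2$ or $b=w/2$, which covers all our uses. The rest is Taylor's theorem for $S_1$.

Apart from $\omega_i$, the right side of (15) lies in the span of the regressors. The coefficients of $v_+^{\alpha-1}$, $v_+^\alpha$ and $1$ are $\alpha A\delta$, $A+O(|\delta|)$ and $a_0+O(|\delta|)$.

*The fit with $b=w/2$.* The regressors, as functions of $y=v/w$, are linearly independent on $1/2\le|y|\le1$. To see this, use negative $y$ to eliminate the polynomial part, and note that the remaining powers are distinct.

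By (D3), the coefficient of a regressor of power $a$ therefore has error at most $Cw^{-a}(\delta^2w^{\alpha-2}+w^r\zeta)$. Here $\zeta-1$ is the norm of a centred normal vector of fixed dimension and bounded covariance. The event $\zeta>\ell$ is negligible, and outside it
$$|\hat A_{-1}-\alpha A\delta|\le C(\delta^2/w+w^{r-\alpha+1}\zeta),\qquad|\hat A_0-A|\le n^{-c}.\tag{16}$$
If $\alpha<1/2$, then also
$$|\hat a_0-a_0|\le C(|\delta|+\delta^2w^{\alpha-2}+\ell w^r)\le n^{-c}h_n^\alpha.\tag{17}$$

*Case $\alpha>1/2$.* Here $\rho_n(r)=w^{r-\alpha+1}\le h_n$. By (16), the error after the step (4) is at most
$$n^{-c}|\delta|+C\rho_n(r)\zeta,$$
with $c$ depending only on $\alpha$ and $r$. When $\zeta\le\ell$ this is again at most $\ell^2h_n$, so the step can be repeated. After $\lceil1/c\rceil$ steps the error is at most $n^{-1}+C\rho_n(r)\sum_j\zeta_j$, outside a negligible event. The mean squared error is thus $O(\rho_n(r)^2)$.

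*Case $\alpha=1/2$.* Now $b=\ell^4n^{-1/2}$. Let $\phi$ be the vector with entries $(v_i)_+^{-1/2}$, $b\le|v_i|\le w$, and let $|\cdot|$ denote the Euclidean norm. By (6),
$$|\phi|^2=n\int_b^w\pi(t+v)\,\frac{dv}v+o(n)\asymp n\ell.\tag{18}$$
Summation over dyadic intervals gives $\sum\phi_i\le Cnw^{1/2}$, and also
$$|\omega|^2\le C(n\delta^4b^{-2}+1)\le C,\qquad|\langle\phi,\omega\rangle|\le C(n\delta^2/b+n^{1/2})\le Cn^{1/2}.$$

The other regressors, as functions of $v/w$, are bounded by 1, and the eigenvalues of their Gram matrix are at least $cnw$. The projection of $\phi$ onto their span thus has norm at most $C(nw)^{-1/2}\sum\phi_i\le Cn^{1/2}$. Hence the residual $\phi^\perp$ satisfies $|\phi^\perp|^2=|\phi|^2+O(n)$ and $|\langle\phi^\perp,\omega\rangle|\le Cn^{1/2}$.

The coefficient $\hat A_{-1}$ is the inner product of the main copy with $\phi^\perp/|\phi^\perp|^2$. It is normal, with mean $A\delta/2+O(n^{-1/2}\ell^{-1})$ and variance $\sigma^2/(\kappa|\phi^\perp|^2)$. Since $|\hat A_0-A|\le n^{-c}$, the conditional mean squared error after (4) is
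$$(1+o(1))\,\frac{4\sigma^2}{\kappa A^2|\phi|^2}\asymp\frac1{n\ell}.\tag{19}$$
In both cases (D2) completes the proof. ∎

### 6.6. Proof of Theorem 4

In $\mathcal E_\alpha(K)$, the squared distance between the means at $v$ and $v'$ is $|v-v'|^{2\alpha+1}$. The next lemma is a quantitative form of the familiar fact that these distances determine a Gaussian shift experiment.

**Lemma 6** *Let $0<\alpha\le1/2$, $K\ge1$ and $0<\eta\le1$. Suppose that the experiment $\{N(m_v,I):|v|\le K\}$ satisfies*
$$\big||m_v-m_{v'}|^2-|v-v'|^{2\alpha+1}\big|\le\eta\quad\text{for all }v,v'.$$
*Then it and $\mathcal E_\alpha(K)$ can each be simulated from the other, with total variation error at most $CK^{1/2}\eta^{1/4}$ for every $v$.*

*Proof.* The total variation distance between two Gaussian shifts with unit noise is at most the distance between their means. Rounding $v$ to the grid $\eta^{1/2}\mathbb Z\cap[-K,K]$ moves the mean by at most $2\eta^{1/4}$ in either experiment.

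On this grid, let $\Gamma$ be the Gram matrix of the vectors $m_v-m_0$. By sufficiency, the experiment is equivalent to observing the $v$th column of $\Gamma^{1/2}$ in standard normal noise. The same holds for $\mathcal E_\alpha(K)$ with its Gram matrix $\Gamma'$.

By polarization, the entries of $\Gamma-\Gamma'$ are at most $3\eta/2$ in modulus. The grid has at most $3K\eta^{-1/2}$ points, so $\|\Gamma-\Gamma'\|_{\rm op}\le5K\eta^{1/2}$. It remains to use the inequality $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_{\rm op}\le\|\Gamma-\Gamma'\|_{\rm op}^{1/2}$ for positive semidefinite matrices (Bhatia (1997), Theorem X.1.1). ∎

Since $\beta>0$ and $\alpha\le1/2$, we have $r>\alpha$ in both settings. Put $\lambda=1$ if $\alpha<1/2$, and $\lambda=(2r-1)/(2r+1)$ if $\alpha=1/2$. We must show that the normalized minimax risk tends to $V_\alpha/\lambda$.

For $|\delta|,|\delta'|\le a/4$, put $d=|\delta-\delta'|$ and $G=(d_\delta-d_{\delta'})^21_{[-a,a]}$. The level sets of $G$ are intervals, and $\sup G\le d^{2\alpha}$. By scaling,
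$$\int G=\begin{cases}c_\alpha d^{2\alpha+1}+O(d^2a^{2\alpha-1})&\text{if }\alpha<1/2,\\ \tfrac14d^2\{\log(a/d)+O(1)\}&\text{if }\alpha=1/2.\end{cases}\tag{20}$$

*Lower bound.* Fix $K\ge1$, and let $\varphi_n^0$ be the value of $\varphi_n$ at $p(\tau)=1$, $\Delta=\Delta_0$. Apply Lemma 5 with $w=n^{-1/(2r+1)}$ and $\delta=v\lambda^{-1/2}\varphi_n^0$, $|v|\le K$. This is allowed because $\varphi_n^0=o(w^{r-\alpha+1})$.

Given the $U_i$, the vector $(Y_i/\sigma)$ is normal with mean $m_v=(\xi_\delta(U_i)/\sigma)$. On $\Omega$, the points with $|U_i|>w/2$ contribute at most $Cn(\varphi_n^0)^2w^{2\alpha-1}=o(1)$ to $|m_v-m_{v'}|^2$. For the other points use (6) and (20) with $a=w/2$. When $\alpha=1/2$, note that $\log(w/\varphi_n^0)\sim\lambda\ell/2$. In both cases we find, uniformly,
$$|m_v-m_{v'}|^2=|v-v'|^{2\alpha+1}+o(1).$$

The law of the $U_i$ does not depend on $v$. By generating them first and then applying Lemma 6, we can simulate all the pairs $(U_i,Y_i)$ from $\mathcal E_\alpha(K)$ with error $o(1)$. So any estimator of $v$, truncated to $[-K,K]$, has maximal risk at least $V_\alpha(K)-o(1)$.

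Since $\|p_\delta-1\|_0\to0$, the reduction in Section 6.4 shows that the lower limit of the normalized minimax risk is at least $V_\alpha(K)/\lambda$. Now let $K\to\infty$. Together with Theorem 2, this also shows that $V_\alpha<\infty$. A two-point bound gives $V_\alpha>0$.

*Upper bound.* Let $\psi_n$ be $\varphi_n$ with $p(\tau)\Delta^2$ replaced by $\pi(\theta)A^2$. Then $\psi_n=\varphi_n$ in setting (I), and $\psi_n=p(\tau)\varphi_n$ in setting (II). The estimators below satisfy $|\hat\theta-\theta|\le n^{-c}$ outside a negligible event. By (D2), it is enough to prove
$$E(\hat\theta-\theta)^2\le(1+o(1))\,\kappa^{-2/(1+2\alpha)}\,\psi_n^2\,V_\alpha/\lambda\tag{21}$$
and then let $\kappa\to1$.

For $\alpha=1/2$, (18) gives $|\phi|^2\sim n\pi(\theta)\lambda\ell/2$, because $\pi$ is Hölder continuous. Then (21) follows from (19).

For $\alpha<1/2$, take $t=\tilde\theta$, and obtain $\hat a_0,\hat A_0$ from an auxiliary copy with $b=w/2$. Condition on these values. Outside a negligible event, $|t-\theta|\le\ell^2h_n$ and (16) and (17) hold. Define
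$$\hat\pi=\frac{\#\{i:|u_i-t|\le w\}}{2nw},\qquad\hat\psi=\big(\kappa c_\alpha\hat\pi\hat A_0^2n/\sigma^2\big)^{-1/(1+2\alpha)}.$$
Then $\hat\pi=\pi(\theta)+O(n^{-c})$ and $\hat\psi\sim\kappa^{-1/(1+2\alpha)}\psi_n\asymp h_n$. In particular, $v_*=(\theta-t)/\hat\psi$ satisfies $|v_*|\le\ell^3$.

Keep only the indices with $|u_i-t|\le n^\epsilon h_n$, where $0<\epsilon\le1/4$. For $|v|\le\ell^3$, form the known vectors
$$m_v=\sigma^{-1}\kappa^{1/2}\big(\hat a_0+\hat A_0(u_i-t-v\hat\psi)_+^\alpha\big)_i.$$
By (14), (16) and (17), each coordinate of $m_{v_*}$ differs from $\sigma^{-1}\kappa^{1/2}\mu_i$ by at most
$$C\{n^{-c}(n^\epsilon h_n)^\alpha+(n^\epsilon h_n)^{r\wedge1}+e(2n^\epsilon h_n)^\alpha\}\le Cn^{\epsilon-c_2}h_n^\alpha,$$
where $c_2>0$ does not depend on $\epsilon$. There are $O(n^{1+\epsilon}h_n)$ coordinates, so the squared distance is $O(n^{3\epsilon-2c_2})$. Choose $\epsilon\le c_2/3$. The main copy, multiplied by $\sigma^{-1}\kappa^{1/2}$, then has a law within $O(n^{-c})$ of $N(m_{v_*},I)$ in total variation.

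By (6) and (20) with $a=n^\epsilon h_n$,
$$|m_v-m_{v'}|^2=|v-v'|^{2\alpha+1}+O(n^{-c})\qquad(|v|,|v'|\le\ell^3).$$
Use Lemma 6 to simulate an observation of $\mathcal E_\alpha(\ell^3)$ from the main copy. Apply to it an estimator $\hat v\in[-\ell^3,\ell^3]$ whose maximal risk in that experiment is at most $V_\alpha+1/n$, and put $\hat\theta=t+\hat v\hat\psi$.

The total variation error is $O(n^{-c})$ and the loss is at most $4\ell^6$. Therefore $E(\hat v-v_*)^2\le V_\alpha+o(1)$, which proves (21). ∎
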